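\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Spr}{\mathsf{Spr}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
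\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{The Complexity of Learning Zero-Sum Markov Games\\ with Linear Bellman Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nash Q-learning with linear function approximation solves well-specified regression problems when the linear class is closed under its Bellman backup. This condition, linear Bellman completeness, lets one learn the value of a two-agent zero-sum Markov game from polynomially many samples. For a single agent, it was recently shown to give a polynomial running time as well. We prove that for two agents the value can be learned in polynomial time if and only if $\NP=\RP$, and that the same holds for attaining the value against an opponent. The hard games are turn-based, have two actions and known deterministic transitions, and remain hard when the learner controls both agents. Under the randomized exponential time hypothesis, we also determine the exponent of the running time for deterministic games up to polylogarithmic factors. With $d$ features and horizon $H$, it is $\min\{d,\sqrt H\}$ in self-play and $\min\{d,H\}$ against an opponent.
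\end{abstract}

\section{Introduction}

Some of the best-known successes of multi-agent reinforcement learning (MARL) came from self-play in zero-sum games whose states are too numerous to list~\citep{silver,vinyals}. The basic value-based method for such games backs up, at each state, the equilibrium value of the \emph{stage game} defined by the current Q-function. It goes back to \citet{shapley} and \citet{littman}, and \citet{hu} extended it to general-sum games as \emph{Nash Q-learning}. Their convergence theorem covers two regimes. In one, the stage games have global optimal equilibria, as they do when the agents share a reward. In the other, they have saddle equilibria, as they do in zero-sum games.

\citet{ck} studied Nash Q-learning with linear function approximation. Their message was that several agents can learn nearly as efficiently as one, and they proposed lower bounds and computational efficiency as directions for further work. They assumed that the transition kernel is linear in the features. Under that assumption, zero-sum games and Markov decision processes (MDPs) both admit efficient algorithms~\citep{jin20,xie}.

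A linear kernel makes the backup of \emph{every} function linear. The regressions in Nash Q-learning need much less, namely that the backup of every \emph{linear} Q-function be linear. This property is called \emph{linear Bellman completeness}. It suffices for sample efficiency in MDPs~\citep{zanette} and for low regret in zero-sum games~\citep{jly,huang}. Whether it suffices for computational efficiency in MDPs was open for several years. After partial answers by \citet{gm}, \citet{wu} and \citet{mro}, a polynomial-time algorithm was given by \citet{fan}. A game with a shared reward is an MDP over joint actions, so that algorithm applies to such games too. This leaves the competitive case:

\emph{Does linear Bellman completeness allow zero-sum Markov games to be learned in polynomial time, as it does for MDPs?}

We show that it does not, unless $\NP=\RP$. The result applies to all algorithms. In the hard games, solving a stage game means comparing two numbers, and an equilibrium is easy to compute once the rewards are known. The whole difficulty lies in exploration.

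\paragraph{Contributions} Let $d$ be the feature dimension and $H$ the episode length. Exponential lower bounds assume the randomized exponential time hypothesis (rETH).
\begin{itemize}
\item We prove that it is NP-hard to learn the value or an approximate Nash equilibrium of a linear Bellman complete zero-sum game, even for a learner that controls both agents and knows the transitions. The time required is $2^{\tilde\Omega(\min\{d,\sqrt H\})}$ (Theorem~\ref{thm:main}).
\item Against an opponent, the time required to attain the value is $2^{\Omega(\min\{d,H\})}$, even with noiseless rewards (Theorem~\ref{thm:online}).
\item For learning and attaining the value of deterministic games, both exponents are optimal up to polylogarithmic factors. The hypothesis $\NP\neq\RP$ is also necessary (Theorem~\ref{thm:upper}).
\item The main tool is a max--min network of nearly linear size. It has a fixed point in $\{\pm1\}^M$ if a given formula is satisfiable. Otherwise it is a contraction, no matter how its maxima and minima are resolved (Lemma~\ref{lem:network}).
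\end{itemize}

\subsection{Related Works}

\textbf{Multi-agent RL (MARL).} For zero-sum games with a linear kernel, \citet{xie} gave efficient algorithms, and nearly minimax rates were reported recently~\citep{uecce}. Beyond linear kernels, \citet{jly} and \citet{huang} obtain low regret by global optimism, which requires a nonconvex optimization. Our results show that no efficient method can replace it. Earlier hardness results for games have other causes. In general-sum games the stage games are themselves intractable~\citep{dgp}. In tabular zero-sum games it is hard to compete with the best policy in hindsight~\citep{bai}. Our benchmark is only the Nash value.

\textbf{Linear function approximation in RL.} \citet{kane22} and \citet{kane23} proved that learning MDPs with linear optimal value functions is computationally hard. These are the lower bounds closest to ours. We borrow their device of simulating a reward that is too faint to detect, which in turn builds on \citet{weisz}. Their constructions make one sequence of value functions linear. We need the backup of every linear function to be linear, a requirement that makes the single-agent problem tractable.

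\textbf{Sources of the construction.} Reading a piecewise linear network backwards as a turn-based game is known; see \citet{gv}. In our version a state is an entire signed vector, so that cancellation takes place along each trajectory. \citet{tb} encoded satisfiability in the growth of matrix products. We need, in addition, that the surviving product be selected by equilibrium play. For this we combine the probabilistically checkable proofs (PCPs) of \citet{bmv}, expander codes~\citep{tanner,ss}, and the two-point max--min interpolation from the Stone--Weierstrass theorem, which \citet{anil} used for Lipschitz networks.

Section~\ref{sec:prelim} defines the model and Section~\ref{sec:results} states the results. Section~\ref{sec:proof} explains the main proof, and Section~\ref{sec:conclusion} concludes. The Appendix contains complete proofs.

\subsection{Notation}
We write $[k]=\{1,\dots,k\}$, $e_j$ for the standard basis vectors, $\norm{\cdot}$ for the Euclidean or spectral norm, and $\norm{v}_\Lambda^2=v^\top\Lambda v$. For a matrix $J$, $\norm{J}_\infty$ is the largest $\ell_1$ norm of a row. This norm is submultiplicative, and $\norm{J^\top m}_1\le\norm{J}_\infty\norm{m}_1$. The symbols $\tilde\cO$ and $\tilde\Omega$ omit polylogarithmic factors.

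\section{Preliminaries}\label{sec:prelim}

An episodic zero-sum Markov game has a state space $\cS$, a finite joint action space $\A=\A_1\times\A_2$, and an initial state $s_o$. At step $h\in[H]$ and state $x$, the agents simultaneously choose $a=(a_1,a_2)$. Agent 2 pays agent 1 a random reward $R_h\in[-1,1]$ with mean $r_h(x,a)$, and the next state is drawn from $\cP_h(\cdot\mid x,a)$. Both agents observe states, actions and rewards. The game is \emph{turn-based} if at each step and state only one agent's action matters. A policy $\pi_i$ maps each step and state to a distribution on $\A_i$, and $V^{\pi_1,\pi_2}$ is the expected total reward from $s_o$.

\textbf{Static games.} For $g:\A\to\R$, let $\val(g)$ be the value in mixed strategies of the matrix game $g$, with agent 1 maximizing. The map $\val$ is monotone and $1$-Lipschitz in the supremum norm. The equilibrium values of the Markov game are given by $V^*_{H+1}=0$ and
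\[
Q^*_h(x,a)=r_h(x,a)+\E_{x'\sim\cP_h(\cdot|x,a)}[V^*_{h+1}(x')],\qquad V^*_h(x)=\val(Q_h^*(x,\cdot)).
\]
We call $V^*=V_1^*(s_o)$ the \emph{value} of the game.

\begin{definition}[Nash equilibrium]
A pair $(\pi_1,\pi_2)$ is an \emph{$\epsilon$-NE} if $V^{\pi_1',\pi_2}-\epsilon\le V^{\pi_1,\pi_2}\le V^{\pi_1,\pi_2'}+\epsilon$ for all $\pi_1',\pi_2'$. In that case $|V^{\pi_1,\pi_2}-V^*|\le\epsilon$.
\end{definition}

\textbf{Linear Bellman completeness.} The learner knows feature maps $\phi_h:\cS\times\A\to\R^d$ with $\norm{\phi_h}\le1$. For $\theta\in\R^d$, put $V_h[\theta](x)=\val(\ip{\phi_h(x,\cdot)}{\theta})$ and $V_{H+1}[\theta]=0$.

\begin{definition}\label{def:lbc}
The game is \emph{linear Bellman complete with bound $B$} if, for all $h\in[H]$ and $\theta\in\R^d$:
\begin{enumerate}[label=(\roman*)]
\item there is $\T_h\theta\in\R^d$ such that, for all $(x,a)$,
\[\ip{\phi_h(x,a)}{\T_h\theta}=r_h(x,a)+\E_{x'\sim\cP_h(\cdot|x,a)}\big[V_{h+1}[\theta](x')\big];\]
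\item $\norm{\theta}\le B\sup_{x,a}|\ip{\phi_h(x,a)}{\theta}|$.
\end{enumerate}
\end{definition}

For $|\A_2|=1$, these are the completeness and coefficient conditions of \citet{gm}. They give $Q_h^*=\ip{\phi_h}{\theta_h^*}$, where $\theta^*_{H+1}=0$, $\theta_h^*=\T_h\theta^*_{h+1}$ and $\norm{\theta^*_h}\le BH$.

\textbf{Performance Metrics.} We study three problems with accuracy $\epsilon\in(0,1)$. The first two are self-play problems, in which the learner controls both agents.
\begin{itemize}
\item \emph{Value problem.} Output $\hat v$ such that $|\hat v-V^*|\le\epsilon$ with probability at least $2/3$.
\item \emph{Equilibrium problem.} Output a program that, with probability at least $2/3$, implements an $\epsilon$-NE. The time to run it for one episode counts toward the learner's running time.
\item \emph{Online problem.} Controlling only agent 1, fix a number $K$ of episodes and achieve $\E[\Reg(K)]\le\epsilon K$, where $\Reg(K)=\sum_{k=1}^K(V^*-\sum_{h=1}^HR_h^k)$.
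\end{itemize}
A regret bound of $\mathrm{poly}(d,H,B)\,K^{1-c}$, for any constant $c>0$, solves the online problem with polynomially many episodes.

\textbf{Computational model.} Learners are randomized algorithms, and each step of interaction costs at least one unit of time. The features and rewards they encounter are rational. ``Polynomial'' means polynomial in $d,H,B,|\A|,1/\epsilon$ and the bit length of these numbers. Exponential running times are stated up to polynomial factors. The rETH asserts that, for some $c>0$, no randomized algorithm decides 3-SAT on formulas with $N$ clauses in time $\cO(2^{cN})$ with error at most $1/3$~\citep{ipz,dell}.

\section{Nash Q-learning and its complexity}\label{sec:results}

Algorithm~\ref{alg:main} is the reference point for our results. It is Nash Q-learning with the global optimism of \citet{zanette}, \citet{jly} and \citet{huang}, restricted to the grid
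\[\Theta=\{\theta\in(dK)^{-1}\mathbb Z^d:\norm\theta\le BH\}.\]
It is sample efficient, and every line except line 4 takes polynomial time.

\begin{algorithm}[ht]
\caption{Nash Q-learning with global optimism (agent 1)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, $\beta$
\FOR{episode $k\in[K]$}
\STATE For each $h$, with $\phi_h^j=\phi_h(x_h^j,a_h^j)$, let $\Lambda_h^k=I_d+\sum_{j<k}\phi_h^j(\phi_h^j)^\top$ and\\ $\hat\T_h^k\theta=(\Lambda_h^k)^{-1}\sum_{j<k}\phi_h^j\big(R_h^j+V_{h+1}[\theta](x^j_{h+1})\big)$
\STATE Choose $\theta_1^k,\dots,\theta_H^k\in\Theta$ maximizing $V_1[\theta_1^k](s_o)$ subject to $\norm{\theta_h^k-\hat\T_h^k\theta_{h+1}^k}_{\Lambda_h^k}\le\beta$ for all $h$, where $\theta^k_{H+1}=0$ (choose zeros if this is infeasible)
\STATE At each step $h$, play a maximin strategy of the stage game $\ip{\phi_h(x_h^k,\cdot)}{\theta_h^k}$
\ENDFOR
\end{algorithmic}
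\end{algorithm}

Call a game \emph{elementary} if it is linear Bellman complete with $B=\sqrt d$, is turn-based with $\A_1=\A_2=\{0,1\}$, and has deterministic transitions that are known to the learner and computable in polynomial time. Our main result is that no algorithm avoids the cost of line 4, even on such games.

\begin{theorem}[Hardness of self-play]\label{thm:main}
Let $\epsilon=1/5$. Consider elementary games whose only nonzero reward is a random sign paid at step $H$. Take the value problem, the equilibrium problem, or the online problem against the opponent who always plays $0$.
\begin{enumerate}[label=(\roman*)]
\item If the problem can be solved in polynomial time, then $\NP=\RP$.
\item Under rETH, it cannot be solved in time $2^{\cO(\kappa/\log^C\kappa)}$, where $\kappa=d+\sqrt H$ and $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

An opponent who withholds information raises the exponent.

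\begin{theorem}[Hardness against an opponent]\label{thm:online}
Under rETH, the online problem with $\epsilon=1/5$ cannot be solved in time $2^{o(d+H)}$. This holds for elementary games with deterministic rewards, against a known deterministic policy that is computable in polynomial time.
\end{theorem}

The following upper bounds adapt known methods. We prove them to show that the two theorems are sharp.

\begin{theorem}[Matching upper bounds]\label{thm:upper}
Consider linear Bellman complete games and arbitrary opponents.
\begin{enumerate}[label=(\roman*)]
\item For a suitable $\beta$, Algorithm~\ref{alg:main} has $\E[\Reg(K)]=\tilde\cO(B^2H^2d\sqrt K)$. The value and online problems can be solved with polynomially many episodes in time $(2dHB/\epsilon)^{\cO(d)}$, and in polynomial time if $\NP=\RP$.
\item If transitions are deterministic, then the value problem can be solved in time $(2d|\A|)^{\cO(\sqrt H)}$ and the online problem in time $|\A|^{\cO(H)}$.
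\end{enumerate}
\end{theorem}

\begin{corollary}
The value problem for linear Bellman complete zero-sum games can be solved in polynomial time if and only if $\NP=\RP$. The same is true of the online problem.
\end{corollary}

\textbf{Sharpness.} For deterministic games with $B$, $|\A|$ and $1/\epsilon$ polynomial in $d$ and $H$, Theorem~\ref{thm:upper} gives time $2^{\tilde\cO(\min\{d,\sqrt H\})}$ for the value problem and $2^{\tilde\cO(\min\{d,H\})}$ for the online problem. By Theorems~\ref{thm:main} and~\ref{thm:online}, under rETH no term of either minimum can be lowered by more than a polylogarithmic factor.

\textbf{Sample efficiency.} Theorem~\ref{thm:upper} omits the equilibrium problem because, with stochastic transitions, completeness alone does not even make it statistically tractable. Some further assumption, such as the closure under best-response backups used by \citet{jly}, is necessary.

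\begin{proposition}\label{prop:samples}
For every $H\ge2$, there is a family of turn-based linear Bellman complete games with two actions per agent and $d=B=1$ on which the equilibrium problem with $\epsilon=1/5$ requires at least $2^{H-1}/3$ episodes.
\end{proposition}

\textbf{Comparison with (single-agent) RL.} The single-agent counterparts of elementary games are learnable in polynomial time~\citep{mro}, and so are linear Bellman complete MDPs with stochastic transitions and bounded representations~\citep{fan}. With one agent, each backup $\ip{\phi_h(x,a)}{\T_h\theta}$ is convex in $\theta$. With two agents, the same nonlinear function of $\theta$ can enter one backup with a positive sign and another with a negative sign. Our construction uses exactly this freedom.

\textbf{Comparison with \citep{hu} and \citep{ck}.} Shared-reward and zero-sum games are the standard examples of the two regimes in which tabular Nash Q-learning converges. Theorem~\ref{thm:main} separates them computationally under linear Bellman completeness. It also marks a limit of the parallel between one and several agents that \citet{ck} drew for linear kernels. For learning the value under completeness, the parallel holds for samples and fails for time.

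\begin{remark}[About the rewards]
The range $[-1,1]$ is a convenience, since a constant feature lets us move rewards into $[0,1]$. Some randomness is essential in Theorem~\ref{thm:main}: with exact rewards, the algorithm of Theorem~\ref{thm:upper}(ii) can use blocks of length one and runs in polynomial time. The randomness may equally be placed in one last unknown transition, to a winning or a losing state with a known reward.
\end{remark}

\section{Proving the main result}\label{sec:proof}

The proof rests on two lemmas, for which we need some terminology. An \emph{expression} is a variable, a maximum or minimum of expressions, or a combination $\sum_jc_jf_j$ of expressions with rational coefficients and $\sum_j|c_j|\le1$. A \emph{layer} is a map $\R^p\to\R^q$ given by one expression per output. Its \emph{size} is $p$ plus the total number of nodes in its expressions. A \emph{network} is a composition of layers.

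If every maximum and minimum in a network is replaced by one of its arguments, we get a linear map. We call its matrix a \emph{branch}. The replacements are arbitrary and need not agree with the behavior of the network on any input. Every branch $J$ satisfies $\norm J_\infty\le1$.

An \emph{instruction} is a layer $g:\R^d\to\R^d$ that changes a single coordinate by
\[
\theta_i\leftarrow\max\{\ip{c^0}{\theta},\ip{c^1}{\theta}\},\qquad \norm{c^0}_1,\norm{c^1}_1\le1 .
\]
Instructions $g_1,\dots,g_H$ and vectors $w_1,\dots,w_H\in[-1,1]^d$ define a game as follows. Its states are the rational vectors $m$ with $\norm m_1\le1$, and $s_o=e_1$. At step $h$, let $(i,c^0,c^1)$ be the data of $g_h$. Agent 1 moves if $m_i\ge0$, and agent 2 moves otherwise. If the mover plays $b\in\{0,1\}$, then the feature and the next state are both
\begin{equation}\label{eq:move}
\phi_h(m,a)=m-m_ie_i+m_ic^b .
\end{equation}
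The mean reward is $\ip{\phi_h}{w_h}$. For condition (ii) of Definition~\ref{def:lbc}, we add $d$ unreachable states. The $j$th has feature $e_j$ and next state $e_j$ under every action.

\begin{lemma}[From instructions to games]\label{lem:game}
This game is elementary, with $\T_H\theta=w_H$ and $\T_h\theta=w_h+g_{h+1}(\theta)$ for $h<H$. Its value is the first coordinate of $g_1(\theta_1^*)$. In every episode, the feature at step $H$ is the first row of a branch of $g_1\circ\dots\circ g_H$.
\end{lemma}

\begin{lemma}[A hidden fixed point]\label{lem:network}
There are absolute constants $\gamma\in(0,1)$ and $c$, and a polynomial-time algorithm that maps a 3-CNF formula $\psi$ with $N\ge2$ clauses to a network $F:\R^M\to\R^M$, with $\cO(\log N)$ layers of size $\cO(N\log^cN)$, such that:
\begin{enumerate}[label=(\roman*)]
\item if $\psi$ is satisfiable, then $F(w)=w$ for some $w\in\{\pm1\}^M$;
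\item if $\psi$ is unsatisfiable, then every branch $J$ of $F$ has $\norm J_\infty\le1-\gamma$.
\end{enumerate}
\end{lemma}

\textbf{The roles of Lemma~\ref{lem:game} and Lemma~\ref{lem:network}.} In the game of Lemma~\ref{lem:game}, Bellman backups evaluate a network, while trajectories evaluate its branches. A learner in self-play can make the agents cooperate and so follow any branch. This is why Lemma~\ref{lem:network}(ii) must cover all branches, including those that no equilibrium follows.

\subsection{Proof sketch of Theorem~\ref{thm:main}}

Compose $F$ with itself $\Theta(N)$ times and turn the result into a game. If $\psi$ is unsatisfiable, every final feature is exponentially small. A final feature that is not small therefore certifies satisfiability. If $\psi$ is satisfiable and the reward vector is the fixed point $w$, the value is $1$. Until the learner produces a certificate, however, its rewards are indistinguishable from fair coins. So we can decide $\psi$ by running the learner on fair coins and watching for a certificate.

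To see how $F$ is built, regard a row of a branch as a unit of signed mass that flows from an output back to the inputs. Maxima and minima steer the mass, averages split it, and its $\ell_1$ norm drops when opposite signs meet. Testing an assignment in this way is easy: each clause sends mass to one of its literals, and contradictory choices cancel. The difficulty is that $F$ must also pass the assignment on to the next copy of $F$. If an output simply copied an input, mass could stay on that coordinate forever, and the learner would read a bit of $w$ from the reward. The bits must therefore be carried by the test itself. We arrange this in three steps.

First, $w$ encodes a labeling of a constraint graph, and copies of each bit of $w$ are hosted at vertices of the graph. A copy is computed as $\max_\alpha\min_\beta Y_{\alpha\beta}$, where $Y_{\alpha\beta}$ equals the bit whenever the host's label is $\alpha$ or $\beta$. This works for both signs of the bit, and it forces each branch to name two candidate labels for the host.

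Second, if the candidate lists of two adjacent hosts are incompatible, a satisfying labeling never needs both of the corresponding forms $Y$. The two can then share a pair of coordinates, one reading their half-sum and the other their half-difference. Masses $a$ and $a'$ entering this pair leave with total mass $\max\{|a|,|a'|\}$, whatever their signs.

Third, $w$ is a word of an expander code. Recomputing its bits from their neighbors spreads any initial mass almost evenly over the hosts. If $\psi$ is unsatisfiable, a constant fraction of the edges have incompatible lists, and so a constant fraction of the mass is lost.

\section{Conclusion}\label{sec:conclusion}

Linear Bellman completeness makes one agent's problem tractable, but leaves two competing agents with an NP-hard exploration problem. For deterministic games we found the exponent of the running time under rETH, both in self-play and against an opponent.

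Two questions remain. With stochastic transitions, our bounds match in $d$, but we do not know the correct dependence on $H$. Also, the constant $\gamma$ inherited from the PCP is very small, and it would be useful to have hard games of moderate size on which exploration methods could be tested.

\appendix
\newpage
\section*{APPENDIX}

\section{Auxiliary results}

A \emph{constraint graph} over a finite alphabet $\Sigma$ is a multigraph without loops in which each edge carries a set of allowed label pairs for its endpoints. Its \emph{value} is the largest fraction of edges that a labeling of the vertices satisfies. The first four lemmas are quoted from the literature.

\begin{lemma}[Quasi-linear PCPs -- main theorem of \citep{bmv}]\label{lem:pcp}
For every $\delta>0$ there are a finite alphabet $\Sigma$, a constant $c$, and a polynomial-time map from 3-CNF formulas with $N\ge2$ clauses to constraint graphs over $\Sigma$ with $\cO(N\log^cN)$ edges. The value is $1$ if the formula is satisfiable, and at most $\delta$ otherwise.
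\end{lemma}

A \emph{$(D,\lambda)$-expander} on $n$ vertices is an undirected $D$-regular multigraph, with loops allowed, whose random-walk matrix $W$ satisfies $\norm{W-\frac1n\mathbf 1\mathbf 1^\top}\le\lambda$. The next statement follows from any explicit constant-degree expander family, such as the one in \citet[Section~2]{dinur}, by adding loops and taking a fixed power.

\begin{lemma}[Expanders]\label{lem:exp}
For every $\lambda>0$ there are arbitrarily large $D$ such that, for every $n\ge1$, a $(D,\lambda)$-expander on $n$ vertices can be constructed in time polynomial in $n$.
\end{lemma}

\begin{lemma}[Barycentric spanners -- \citep{ak}]\label{lem:span}
Given a finite set $U\subset\mathbb Q^d$, one can find in polynomial time at most $d$ of its elements such that every element of $U$ is a linear combination of them with coefficients in $[-2,2]$.
\end{lemma}

\begin{lemma}[Theorem~1 and Lemma~11 in \citep{aps}]\label{lem:aps}
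Let $\phi^1,\dots,\phi^K\in\R^d$ be predictable with $\norm{\phi^j}\le1$, and let $\Lambda^k=I_d+\sum_{j<k}\phi^j(\phi^j)^\top$. Then $\sum_k\norm{\phi^k}^2_{(\Lambda^k)^{-1}}\le2d\log(1+K)$. If $(\xi^j)$ is an adapted, conditionally centered and $\sigma$-sub-Gaussian sequence, then with probability at least $1-\delta$, for all $k\le K$,
\[
\Big\|\sum_{j<k}\phi^j\xi^j\Big\|^2_{(\Lambda^k)^{-1}}\le\sigma^2\big(d\log(1+K)+2\log(1/\delta)\big).
\]
\end{lemma}

We need regular constraint graphs. The following use of expanders is standard (cf.~\citealp{mr}).

\begin{lemma}[Regular constraint graphs]\label{lem:reg}
Lemma~\ref{lem:pcp} holds for $\delta=1/8$ with $D_0$-regular graphs, where $D_0$ is an absolute constant and $|\Sigma|$ is a power of two.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:pcp} with $\delta=1/16$. Pad $\Sigma$ to a power of two with labels that satisfy no edge. Replace each vertex $v$ by the cloud $\{(v,e):e\ni v\}$, and put a $(D',\lambda')$-expander on each cloud, with $\lambda'=1/(16\sqrt{|\Sigma|})$. For each old edge $e=vv'$ and each $j,j'\in[D']$, join the $j$th expander neighbor of $(v,e)$ to the $j'$th expander neighbor of $(v',e)$, using the constraint of $e$. These edges form a $(D')^2$-regular constraint graph. It has value $1$ if the old one does.

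Now fix a labeling of the new graph. Let $\nu_v$ be the distribution of labels in the cloud of $v$, and let $\nu_{v,e}$ be their distribution among the expander neighbors of $(v,e)$. Expansion, applied to the indicator of a label $\alpha$, bounds the average over $e\ni v$ of $(\nu_{v,e}(\alpha)-\nu_v(\alpha))^2$ by $(\lambda')^2\nu_v(\alpha)$. By Cauchy--Schwarz, the average total variation distance between $\nu_{v,e}$ and $\nu_v$ is at most $\lambda'\sqrt{|\Sigma|}/2=1/32$.

The fraction of new edges satisfied is the average, over old edges $e=vv'$, of the probability that $\nu_{v,e}\times\nu_{v',e}$ satisfies $e$. Replacing this product by $\nu_v\times\nu_{v'}$ changes the average by at most $1/16$. The result is the expected fraction satisfied by a random labeling of the old graph. For an unsatisfiable formula, the new value is therefore at most $1/16+1/16$.
\end{proof}

Finally, we will twice use the following fact about a square array $(Z_{\alpha\beta})$:
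\begin{equation}\label{eq:saddle}
\text{if } Z_{\sigma\beta}=Z_{\alpha\sigma}=z \text{ for some $\sigma$ and all $\alpha,\beta$, then }\max_\alpha\min_\beta Z_{\alpha\beta}=z .
\end{equation}
Indeed, row $\sigma$ has minimum $z$, and every row contains $z$.

\section{Proving Theorem~\ref{thm:main}}

\subsection{Preliminary technical results}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Let $J_h^0,J_h^1$ be the two branches of $g_h$. Equation~\eqref{eq:move} says that $\phi_h(m,a)=(J_h^b)^\top m$. Hence $\norm{\phi_h}\le\norm{\phi_h}_1\le1$, and mean rewards lie in $[-1,1]$. After moves $b_1,\dots,b_H$, the feature is $(J_1^{b_1}\cdots J_H^{b_H})^\top e_1$, which proves the last claim.

Fix $\theta$ and a state $m$. If $m_i\ge0$, the mover maximizes $m_i\ip{c^b}{\theta}$ over $b$. If $m_i<0$, the mover minimizes it. In both cases the result is $m_i\max_b\ip{c^b}{\theta}$. Therefore
\[
V_h[\theta](m)=\ip m\theta-m_i\theta_i+m_i\max_b\ip{c^b}\theta=\ip{m}{g_h(\theta)} .
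\]
At every state, including the added ones, the next state equals the current feature. So for $h<H$,
\[
r_h(x,a)+V_{h+1}[\theta](\phi_h(x,a))=\ip{\phi_h(x,a)}{w_h+g_{h+1}(\theta)},
\]
and for $h=H$ the backup is $\ip{\phi_H(x,a)}{w_H}$. This proves condition (i) of Definition~\ref{def:lbc} and the formulas for $\T_h$. The value is $V_1[\theta_1^*](e_1)=\ip{e_1}{g_1(\theta_1^*)}$. The added states give $\sup_{x,a}|\ip{\phi_h(x,a)}\theta|=\max_j|\theta_j|$, so condition (ii) holds with $B=\sqrt d$. The bit length of a state met in play is polynomial in the length of the instruction list.
\end{proof}

\begin{lemma}[From networks to instructions]\label{lem:compile}
Let $G:\R^p\to\R$ be a network with $k$ layers of size at most $s$. One can construct in polynomial time $H=\cO(ks)$ instructions on $\R^d$, with $d=\cO(s)$, such that the first coordinate of $g_1\circ\dots\circ g_H(\theta)$ is $G(\theta_1,\dots,\theta_p)$. The first row of any branch of this composition is a branch of $G$ padded with zeros.
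\end{lemma}
\begin{proof}
Split the coordinates into two banks of size $\cO(s)$. The input of the current layer occupies the start of the first bank. Evaluate its expressions from the leaves up, writing each intermediate result to its own coordinate of the second bank. A linear combination is an instruction with $c^0=c^1$. A maximum is a chain of binary maxima, and a minimum is the negative of the maximum of the negatives. Then copy the outputs to the start of the first bank and continue with the next layer. Number the instructions so that $g_H$ is executed first.

Apart from the inputs, no coordinate is read before it is written. Choosing a branch of each instruction therefore amounts to choosing an argument of each maximum and minimum of $G$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:network}}

Apply Lemma~\ref{lem:reg} to $\psi$. This gives a $D_0$-regular constraint graph on a vertex set $[n]$, with $n=\cO(N\log^cN)$. Throughout this proof, ``edge'' refers to this graph.

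\paragraph{The code.} Fix $\lambda=2^{-11}$ and a constant $D\ge2\log_2|\Sigma|$ allowed by Lemma~\ref{lem:exp}. Take a $(D,\lambda)$-expander on $[n]$ with walk matrix $W$, and let $\Gamma(v,j)$ be the $j$th neighbor of $v$ in it. Put $\I=[n]\times[D]$ and $M=|\I|$. Since the expander is undirected, there is an involution $\rho$ of $\I$ such that $\rho(v,j)$ has first component $\Gamma(v,j)$.

Identify $\{\pm1\}$ with the field of two elements. By the Gilbert--Varshamov bound, there is a linear code $\C_0\subset\{\pm1\}^D$ with distance at least $D/32$ and dimension at least $3D/4$, because the binary entropy of $1/32$ is below $1/4$. Define
\[
\C=\big\{w\in\{\pm1\}^\I:\ (w_{v,j})_{j\in[D]}\in\C_0\text{ and }(w_{\rho(v,j)})_{j\in[D]}\in\C_0\text{ for all }v\big\}.
\]
This code is invariant under $w\mapsto w\circ\rho$. It is defined by at most $2n\cdot D/4$ linear equations, so its dimension is at least $nD/2\ge n\log_2|\Sigma|$. Gaussian elimination finds $n\log_2|\Sigma|$ coordinates on which the words of $\C$ take every sign pattern. Divide them into $n$ blocks of equal size, and read block $v$ of $w$ as a label $\sigma_w(v)\in\Sigma$. Every labeling of $[n]$ is then $\sigma_w$ for some $w\in\C$.

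\paragraph{The spreading layer.} For $i\in[D]$, $\alpha,\beta\in\C_0$ and $y\in\R^D$, let $X=\{j:\alpha_j\ne\beta_j\}$ and define
\[
Z^i_{\alpha\beta}(y)=
\begin{cases}
\dfrac{\alpha_i}{|X|}\displaystyle\sum_{j\in X}\alpha_jy_j&\text{if }\alpha_i\ne\beta_i,\\[3ex]
\dfrac{\alpha_i}{D}\displaystyle\sum_{j\in[D]}\max\{y_j,-y_j\}&\text{if }\alpha_i=\beta_i.
\end{cases}
\]
Define the layer $\Spr:\R^\I\to\R^\I$ by
\[
\Spr(\theta)_{v,i}=\max_{\alpha\in\C_0}\min_{\beta\in\C_0}Z^i_{\alpha\beta}\big(\theta_{\rho(v,1)},\dots,\theta_{\rho(v,D)}\big).
\]
Let $L=2\lceil\log_2n\rceil$. For $\mu\in\R^\I$, define $p(\mu)\in\R^n$ by $p(\mu)_v=\sum_i|\mu_{v,i}|$.

\begin{lemma}[Spreading]\label{lem:spread}
We have $\Spr^L(w)=w$ for all $w\in\C$. Every row $\mu$ of every branch of $\Spr^L$ satisfies $\norm{p(\mu)}\le65/\sqrt n$.
\end{lemma}
\begin{proof}
In both cases of the definition, $Z^i_{\alpha\beta}(\alpha)=\alpha_i$ and $Z^i_{\alpha\beta}(\beta)=\beta_i$. By~\eqref{eq:saddle}, $\max_\alpha\min_\beta Z^i_{\alpha\beta}(y)=y_i$ for every $y\in\C_0$. Thus $\Spr(w)=w\circ\rho$ on $\C$. The first claim follows because $L$ is even.

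Let $J$ be a branch of $\Spr$. Its row $(v,i)$ is supported on the columns $\rho(v,1),\dots,\rho(v,D)$. Its entries are at most $32/D$ in absolute value, since $|X|\ge D/32$ whenever $\alpha\ne\beta$. As $\rho$ is a bijection,
\[
|(J^\top\mu)_{\rho(v,j)}|\le\frac{32}{D}\,p(\mu)_v\qquad\text{for all }\mu\in\R^\I .
\]
Summing over the pairs $(v,j)$ with $\Gamma(v,j)=u$ gives $p(J^\top\mu)_u\le32\,(Wp(\mu))_u$. If $\norm\mu_1\le1$, it follows that
\[
\norm{p(J^\top\mu)}\le32\Big(\frac1{\sqrt n}+\lambda\norm{p(\mu)}\Big)\le\frac{32}{\sqrt n}+\frac12\norm{p(\mu)} .
\]
A row of a branch of $\Spr^L$ arises from a basis vector by $L$ such steps, none of which increases the $\ell_1$ norm. Hence $\norm{p(\mu)}\le64/\sqrt n+2^{-L}\le65/\sqrt n$.
\end{proof}

\paragraph{The testing layers.} A \emph{wire} is a triple $\omega=(v,i,j)\in\I\times[D]$. Its \emph{host} is $\Gamma(v,j)$, so each vertex hosts exactly $D^2$ wires. A \emph{claim} is a triple $x=(\omega,\alpha,\beta)$ consisting of a wire and two labels. Its host is that of $\omega$, and its \emph{list} is $\{\alpha,\beta\}$. For $w\in\{\pm1\}^\I$, the claim \emph{carries} the bit $w_x:=w_{v,i}$. It is \emph{true} for $w$ if its list contains the label that $\sigma_w$ gives to its host.

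Two claims \emph{conflict} if some edge joining their hosts is satisfied by no choice of labels from their lists. A claim $x$ conflicts with $\deg(x)\le D_1:=D_0D^2|\Sigma|^2$ others. Order the claims arbitrarily, and write $x\prec y$ if $x$ and $y$ conflict and $x$ comes first.

The layer $\Enc$ has one output $z_x$ for each claim and two outputs $z^+_{xy},z^-_{xy}$ for each pair $x\prec y$. On inputs $w\in\{\pm1\}^\I$ we require
\[
z_x=w_x,\qquad (z^+_{xy},z^-_{xy})=\begin{cases}(w_x,\ w_x)&\text{if $x$ is true for $w$},\\ (w_y,\ -w_y)&\text{otherwise.}\end{cases}
\]
Each output is a Boolean function of at most $2+\log_2|\Sigma|$ coordinates of $w$. Its disjunctive normal form is a maximum of minima of signed variables, and we take this constant-size expression as its definition on $\R^\I$.

For each claim $x$, define the linear form
\[
Y_x(z)=\frac1{D_1}\Big(\sum_{y:\,x\prec y}\frac{z^+_{xy}+z^-_{xy}}2+\sum_{y:\,y\prec x}\frac{z^+_{yx}-z^-_{yx}}2+(D_1-\deg(x))\,z_x\Big).
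\]
Its coefficients have $\ell_1$ norm $1$. The layer $\Dec$ has the outputs
\[
\Dec(z)_{v,i}=\frac1D\sum_{j\in[D]}\ \max_{\alpha\in\Sigma}\ \min_{\beta\in\Sigma}\ Y_{((v,i,j),\alpha,\beta)}(z),\qquad(v,i)\in\I .
\]

\begin{lemma}[Testing]\label{lem:test}
Let $\gamma=3/(64D_1D^2)$.
\begin{enumerate}[label=(\roman*)]
\item If $w\in\{\pm1\}^\I$ and $\sigma_w$ satisfies every edge, then $\Dec(\Enc(w))=w$.
\item Suppose that the constraint graph has value at most $1/8$. If $\norm\mu_1\le1$ and $\norm{p(\mu)}\le65/\sqrt n$, then $\norm{J^\top\mu}_1\le1-\gamma$ for every branch $J$ of $\Dec$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $z=\Enc(w)$ and let $x$ be a true claim. If $x\prec y$, then $(z^+_{xy}+z^-_{xy})/2=w_x$. If $y\prec x$, then $y$ is false, because two claims that are true for a satisfying labeling cannot conflict. In that case $(z^+_{yx}-z^-_{yx})/2=w_x$. Hence $Y_x(z)=w_x$.

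Now let $\omega=(v,i,j)$ be a wire whose host has label $\sigma$. All claims $(\omega,\sigma,\beta)$ and $(\omega,\alpha,\sigma)$ are true. By~\eqref{eq:saddle}, the max--min for $\omega$ equals $w_{v,i}$. Averaging over $j$ proves (i).

(ii) We may assume $\norm\mu_1>1/2$, since otherwise $\norm{J^\top\mu}_1\le1/2$. The branch $J$ selects one claim for each wire. Put $a_x=\mu_{v,i}/D$ if $x$ is the claim selected for the wire $(v,i,j)$, and $a_x=0$ if $x$ is not selected. Then $\sum_x|a_x|=\norm\mu_1$, and $J^\top\mu$ is the coefficient vector of $\sum_xa_xY_x$.

For $x\prec y$, the coefficients of $z^\pm_{xy}$ are $(a_x\pm a_y)/(2D_1)$. Their absolute values sum to
\[
\frac{\max\{|a_x|,|a_y|\}}{D_1}=\frac{|a_x|+|a_y|-\min\{|a_x|,|a_y|\}}{D_1}.
\]
The coefficient of $z_x$ is $(D_1-\deg(x))a_x/D_1$. Summing over all coordinates, we obtain
\begin{equation}\label{eq:loss}
\norm{J^\top\mu}_1=\norm\mu_1-\frac1{D_1}\sum_{x\prec y}\min\{|a_x|,|a_y|\}.
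\end{equation}

Let $q_u$ be the sum of $|a_x|$ over the claims hosted at $u$. Then $q=Wp(\mu)$, so
\[
\Big\|q-\frac{\norm\mu_1}{n}\mathbf 1\Big\|\le\frac{65\lambda}{\sqrt n}.
\]
Call $u$ \emph{light} if $q_u<1/(4n)$. Each light vertex contributes at least $1/(16n^2)$ to the square of the left side. There are therefore at most $(260\lambda)^2n\le n/16$ light vertices. They touch at most $1/8$ of the $nD_0/2$ edges.

For each vertex $u$, let $x_u$ be a claim hosted at $u$ with the largest $|a_x|$. At most $D^2$ claims hosted at $u$ have $a_x\ne0$, so $|a_{x_u}|\ge1/(4nD^2)$ unless $u$ is light.

Label each $u$ independently and uniformly from the list of $x_u$. If $uu'$ is an edge and $x_u,x_{u'}$ do not conflict, then this edge is satisfied with probability at least $1/4$. Since the value is at most $1/8$, at most half of the edges are of this kind.

Thus at least $\frac38\cdot\frac{nD_0}2$ edges $uu'$ have conflicting claims $x_u,x_{u'}$ and no light endpoint. At most $D_0$ edges join any two vertices, so these edges give at least $3n/16$ distinct conflicting pairs. By~\eqref{eq:loss},
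\[
\norm{J^\top\mu}_1\le1-\frac1{D_1}\cdot\frac{3n}{16}\cdot\frac1{4nD^2}=1-\gamma.\qedhere
\]
\end{proof}

\paragraph{The network.} Set $F=\Spr^L\circ\Dec\circ\Enc$. The numbers $D,D_0,D_1,|\Sigma|$ are absolute constants. So $F$ has $L+2=\cO(\log N)$ layers of size $\cO(n)$, and it is constructed in polynomial time.

If $\psi$ is satisfiable, choose $w\in\C$ such that $\sigma_w$ satisfies every edge. Lemmas~\ref{lem:test}(i) and~\ref{lem:spread} give $F(w)=w$.

If $\psi$ is unsatisfiable, write a branch of $F$ as a product $J_SJ_DJ_E$ of branches of $\Spr^L$, $\Dec$ and $\Enc$. Each of its rows is $J_E^\top J_D^\top\mu$ for a row $\mu$ of $J_S$. By Lemmas~\ref{lem:spread} and~\ref{lem:test}(ii),
\[
\norm{J_E^\top J_D^\top\mu}_1\le\norm{J_D^\top\mu}_1\le1-\gamma .
\]
This proves Lemma~\ref{lem:network}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\psi$ have $N\ge4$ clauses, and let $F$ be the network of Lemma~\ref{lem:network}. Put $\tau=\lceil2N/\gamma\rceil$, $\eta=4^{-N}$, and
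\[
G(\theta)=\max\{F^\tau(\theta)_1,\,-F^\tau(\theta)_1\}.
\]
Lemma~\ref{lem:compile} turns $G$ into instructions $g_1,\dots,g_H$ on $\R^d$, with
\begin{equation}\label{eq:sizes}
d=\cO(N\log^cN),\qquad H=\cO(N^2\log^{c+1}N).
\end{equation}
For $w\in[-1,1]^M$, let $\mathcal G_w$ be the game of Lemma~\ref{lem:game} in which $w_H$ is $w$ padded with zeros, $R_H\in\{\pm1\}$, and all earlier rewards are $0$. This game belongs to the class in the theorem, and its value is $G(w)$. Its features and transitions do not depend on $w$. In $\mathcal G_0$ the value is $0$ and the reward is a fair coin, so $\mathcal G_0$ can be simulated from $\psi$ alone.

Suppose a learner solves one of the three problems on these games in time $T<2^N$. Run it on $\mathcal G_0$. For the equilibrium problem, also play one episode with the output policies. \emph{Accept} if the final feature $m$ of some episode has $\norm m_1>\eta$. This procedure takes time $T\cdot\mathrm{poly}(N)$ and plays at most $2^N$ episodes.

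\paragraph{Unsatisfiable formulas.} By Lemmas~\ref{lem:game}, \ref{lem:compile} and~\ref{lem:network}(ii), every final feature satisfies $\norm m_1\le(1-\gamma)^\tau\le e^{-2N}\le\eta$. The procedure never accepts.

\paragraph{Satisfiable formulas.} Let $w\in\{\pm1\}^M$ be a fixed point of $F$, so that $\mathcal G_w$ has value $1$. Write $\Pr_0$ and $\Pr_w$ for the laws of the procedure when it is run on $\mathcal G_0$ and $\mathcal G_w$.

Couple the two runs by giving them the same internal randomness. As long as their histories agree, they reach the same final feature $m$. If $\norm m_1\le\eta$, then $|\ip m{w_H}|\le\eta$, and the rewards can be coupled to agree with probability at least $1-\eta$. So, outside an event of probability at most $2^N\eta=2^{-N}$, either both runs accept or the two runs are identical. In particular,
\begin{equation}\label{eq:couple}
\Pr\nolimits_0[\text{accept}]\ge\Pr\nolimits_w[\text{accept}]-2^{-N}.
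\end{equation}
We claim that $\Pr_0[\text{accept}]\ge1/4$ for each problem.
\begin{itemize}
\item \emph{Value problem.} We have $\Pr_w[\hat v>1/2]\ge2/3$ and $\Pr_0[\hat v>1/2]\le1/3$. The coupled runs therefore differ with probability at least $1/3$, which gives $\Pr_0[\text{accept}]\ge1/3-2^{-N}\ge1/4$.
\item \emph{Equilibrium problem.} In $\mathcal G_w$, the expected reward of an episode is at most $\eta$ plus the probability that $\norm m_1>\eta$. A $\frac15$-NE has expected reward at least $4/5$. Hence $\Pr_w[\text{accept}]\ge\frac23(\frac45-\eta)\ge\frac12$, and~\eqref{eq:couple} proves the claim.
\item \emph{Online problem.} The expected total reward in $\mathcal G_w$ is at least $4K/5$ and at most $K(\eta+\Pr_w[\text{accept}])$. Again $\Pr_w[\text{accept}]\ge\frac12$, and~\eqref{eq:couple} proves the claim.
\end{itemize}

Four independent repetitions thus decide 3-SAT with one-sided error at most $(3/4)^4<1/3$, in time $T\cdot\mathrm{poly}(N)$.

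If the learner takes polynomial time, then $T=\mathrm{poly}(N)$, which is below $2^N$ for large $N$. This gives $\NP=\RP$ and proves (i). For (ii), equation~\eqref{eq:sizes} gives $\kappa=\cO(N\log^{c+1}N)$. With $C=c+2$, a running time of $2^{\cO(\kappa/\log^C\kappa)}$ is $2^{o(N)}$, which contradicts rETH.\qed

\section{Remaining proofs}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Let $\psi$ have clauses $\ell_{k,1}\vee\ell_{k,2}\vee\ell_{k,3}$ for $k\in[N]$. Besides the first coordinate, use a coordinate $t$, one coordinate for each variable, and coordinates $y_k$ and $u_{k,j}$ for $k\in[N]$ and $j\in[3]$. A literal stands for its variable's coordinate with the appropriate sign. Let $g_1,g_2,\dots$ be the following instructions, in this order:
\begin{enumerate}[label=(\alph*)]
\item $\theta_1\leftarrow(t+\sum_ky_k)/(N+1)$;
\item for each $k$, first $y_k\leftarrow\max\{y_k,-u_{k,3}\}$ and then $y_k\leftarrow\max\{-u_{k,1},-u_{k,2}\}$;
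\item for each $(k,j)$, $u_{k,j}\leftarrow\max\{0,(t-\ell_{k,j})/2\}$;
\item $N$ copies of the identity.
\end{enumerate}
This is the order of play; the composition executes the instructions in reverse. We have $H=6N+1$ and $d\le7N+2$. In the game of Lemma~\ref{lem:game}, use deterministic rewards with $w_h=w$ in the last $N+1$ steps and $w_h=0$ before. Then $\theta^*_{5N+1}=(N+1)w$.

If $\psi$ is satisfiable, let $w$ have $t=1$, a satisfying $\pm1$ assignment on the variable coordinates, and zeros elsewhere. Starting from $(N+1)w$, the instructions (c) make each $u_{k,j}$ nonnegative, and zero for true literals. The instructions (b) then set every $y_k$ to $0$, and (a) gives $V^*=1$.

Now follow an episode, with states multiplied by $N+1$. Only agent 1 moves in (b). In effect she picks an index $j(k)$ for each clause, and the state becomes
\[
e_t-\sum_ke_{u_{k,j(k)}} .
\]
In (c), only the instructions for these chosen coordinates have any effect, and agent 2 controls them because the coordinates are negative. For each chosen literal $\ell$, he either deletes the corresponding term or \emph{activates} it. Activation replaces the term by $(e_\ell-e_t)/2$, where $e_\ell$ is the signed basis vector of $\ell$. The total reward of the episode is thus $1+\sum_{\ell\text{ activated}}(\ip{e_\ell}{w}-1)/2\le1$.

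Let the opponent activate the first chosen literal whose negation is a chosen literal still to come, then the first occurrence of that negation, and nothing else. This rule is a polynomial-time function of the step and the state. If the chosen literals contain a complementary pair, the state after (c) is
\[
e_t+\tfrac12(e_\ell-e_t)+\tfrac12(-e_\ell-e_t)=0,
\]
and all rewards in the episode vanish, whatever $w$ is. If they contain no such pair, then $\psi$ is satisfiable.

Run the learner against this opponent with zero rewards, and accept as soon as its chosen literals contain no complementary pair. Unsatisfiable formulas are never accepted. For satisfiable formulas, the simulation is exact until acceptance. The regret is always nonnegative, and it equals $K$ if acceptance never occurs. So $\E[\Reg(K)]\le K/5$ forces acceptance with probability at least $4/5$. A running time of $2^{o(d+H)}=2^{o(N)}$ therefore contradicts rETH.
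\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
Definition~\ref{def:lbc}(ii) forces $B\ge1$. Let $\iota=\log(2dHBK)$, so that $\log|\Theta|=\cO(d\iota)$.

\emph{Concentration.} For $\theta\in\Theta$, the regression targets in line 3 lie in $[-2BH,2BH]$. Hence $\norm{\T_h\theta}\le2B^2H$ by Definition~\ref{def:lbc}(ii). Let $\xi^j$ be the $j$th target minus its conditional mean $\ip{\phi_h^j}{\T_h\theta}$. Then
\[
\hat\T_h^k\theta-\T_h\theta=(\Lambda_h^k)^{-1}\Big(\sum_{j<k}\phi_h^j\xi^j-\T_h\theta\Big).
\]
Let $\mathcal E_k$ be the event that $\norm{\hat\T_h^k\theta-\T_h\theta}_{\Lambda_h^k}\le\beta/2$ for all $h\in[H]$ and $\theta\in\Theta$. It is determined before episode $k$. By Lemma~\ref{lem:aps} and a union bound, $\Pr[\mathcal E_k]\ge1-1/K$ when $\beta=\lceil c_\beta B^2H\sqrt{d\iota}\,\rceil$ for a large absolute constant $c_\beta$.

\emph{Optimism.} Round each $\theta_h^*$ toward zero to get $\bar\theta_h\in\Theta$ with $\norm{\bar\theta_h-\theta_h^*}\le1/K$. Then $|\ip{\phi_h}{\bar\theta_h-\T_h\bar\theta_{h+1}}|\le2/K$ everywhere. Since $\norm{\Lambda_h^k}\le K$, Definition~\ref{def:lbc}(ii) gives
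\[
\norm{\bar\theta_h-\T_h\bar\theta_{h+1}}_{\Lambda_h^k}\le2B\le\beta/2 .
\]
On $\mathcal E_k$, the sequence $(\bar\theta_h)$ is therefore feasible in line 4, and $V_1[\theta_1^k](s_o)\ge V^*-1/K$.

\emph{Regret.} On $\mathcal E_k$ we also have $\norm{\theta_h^k-\T_h\theta^k_{h+1}}_{\Lambda_h^k}\le2\beta$. Let $\E_h$ denote expectation given the history up to $x_h^k$. Agent 1 plays a maximin strategy, so against any opponent,
\[
V_h[\theta_h^k](x_h^k)\le\E_h\ip{\phi_h^k}{\theta_h^k}\le\E_h\Big[R_h^k+V_{h+1}[\theta_{h+1}^k](x_{h+1}^k)+2\beta\norm{\phi_h^k}_{(\Lambda_h^k)^{-1}}\Big].
\]
Sum over $h$ and $k$, and bound the regret of episode $k$ by $2H$ when $\mathcal E_k$ fails. By Cauchy--Schwarz and Lemma~\ref{lem:aps},
\[
\E[\Reg(K)]\le1+2H+2\beta H\sqrt{2dK\log(1+K)}=\cO(B^2H^2d\,\iota\sqrt K).
\]
So a polynomial $K$ solves the online problem.

\emph{The value problem.} Exchanging the agents and negating the rewards preserves completeness, with backup $\theta\mapsto-\T_h(-\theta)$. Let each agent run Algorithm~\ref{alg:main} from its own side, with $K$ large enough for expected regret at most $\epsilon K/2$. The average reward per episode then has expectation within $\epsilon/2$ of $V^*$, and it lies in $[-H,H]$. Averaging $\cO(H^2/\epsilon^2)$ independent runs solves the value problem.

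\emph{Running time.} Stage games are linear programs, so the objective and the constraints of line 4 can be evaluated in polynomial time. Each constraint involves only two consecutive vectors. Backward dynamic programming over $\Theta$ therefore solves line 4 with $\cO(H|\Theta|^2)$ evaluations, and $|\Theta|=(2dHB/\epsilon)^{\cO(d)}$.

Line 4 is also an optimization over strings of polynomial length, with a rational objective of polynomial bit length. Binary search and self-reduction solve it with polynomially many $\NP$ queries. If $\NP=\RP$, these can be answered in polynomial time with total error probability at most $1/K$. Mixed strategies can be sampled with the same total error. These errors add $\cO(H)$ to the expected regret.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
With deterministic transitions, a \emph{path} (a sequence of joint actions) determines a state-action pair, which a learner in self-play can revisit at will.

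\emph{The value problem.} We use the block method that \citet{kane23} gave for MDPs. Let $k=\lceil\sqrt H\rceil$, and pad the horizon to $k^2$ with zero rewards and zero features. Let $C_0$ contain only the empty path. Given $C_{j-1}$, let $U_j$ consist of all its extensions by $k$ joint actions. By Lemma~\ref{lem:span}, choose $C_j\subseteq U_j$, of size at most $d$, whose last features span those of $U_j$ with coefficients in $[-2,2]$.

There are at most $k^2d|\A|^k$ state-action pairs along these paths. By Hoeffding's inequality, $\cO(\zeta^{-2}\log(2k^2d|\A|^k))$ visits to each estimate all their mean rewards within $\zeta$, with probability at least $2/3$.

Work backwards. On $C_k$ we have $Q^*=r$, so the error is $\epsilon_k\le\zeta$. Suppose $Q^*$ is known on $C_j$ within $\epsilon_j$. By linearity, it is known on $U_j$ within $2d\epsilon_j$. Backward induction through the block then gives $Q^*$ on $C_{j-1}$, or $V^*$ when $j=1$. Since $\val$ is $1$-Lipschitz, the error is $\epsilon_{j-1}\le k\zeta+2d\epsilon_j$. Hence $\epsilon_0\le k(k+1)(2d)^k\zeta$. Taking $\zeta=\epsilon/(k(k+1)(2d)^k)$ gives the stated time.

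\emph{The online problem.} We use tabular optimism on the tree of paths, which has at most $H|\A|^H$ nodes. To the empirical mean reward of a node visited $s\ge1$ times, add the bonus $\sqrt{2\log(2K^2H|\A|^H)/s}$. Give unvisited nodes the reward $1$. In each episode, solve the resulting tree game by backward induction and play its maximin strategies.

With probability at least $1-1/K$, each empirical mean is always within its bonus of the true mean. When this holds at the start of an episode, the optimistic value is at least $V^*$. The expected regret of the episode is then at most the expected sum along its path of twice the bonuses, counting $2$ for each unvisited node. Summing over episodes and applying Cauchy--Schwarz gives
\[
\E[\Reg(K)]=\cO\Big(H\sqrt{|\A|^HK\log(2K^2H|\A|^H)}\Big).
\]
Both the number of episodes needed and the time per episode are $|\A|^{\cO(H)}$, up to polynomial factors.
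\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:samples}]
The games are indexed by $y^*\in\{0,1\}^{H-1}$ and $\zeta\in\{\pm1\}$. In the first $H-1$ steps, agent 2 writes a binary string, the state records it, and all features and rewards are $0$. If the string differs from $y^*$, play moves to an absorbing state $\bot$ with feature $0$. Otherwise it moves to $x_+$ or $x_-$, each with probability $1/2$. At step $H$, set
\[
\phi_H(x_+,a)=(-1)^{a_1},\qquad\phi_H(x_-,a)=(-1)^{a_2},\qquad R_H=\zeta\phi_H .
\]
At each step $h<H$, add an unreachable state with feature $1$, reward $0$ and successor $\bot$, so that $B=1$.

We have $V_H[\theta](x_\pm)=\pm|\theta|$, so these two values cancel in expectation. The game is therefore linear Bellman complete, with $\T_H\theta=\zeta$ and $\T_h\theta=0$ for $h<H$. In particular, $V^*=0$.

Draw $(y^*,\zeta)$ uniformly. Until $y^*$ is written, the learner's observations do not depend on $(y^*,\zeta)$. So with probability at least $1-K2^{1-H}$ it is never written in $K$ episodes, and given this event the output is independent of $\zeta$. With conditional probability at least $1/2$, the output policy $\pi_1$ then has expected reward at most $0$ at $x_+$. In that case agent 2 can write $y^*$ and play optimally at $x_-$, which holds agent 1 to at most $-1/2$.

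A $\frac15$-NE guarantees agent 1 at least $V^*-2/5=-2/5$ against every policy of agent 2. The learner thus fails with probability at least $(1-K2^{1-H})/2$, which exceeds $1/3$ unless $K\ge2^{H-1}/3$.
\end{proof}

\end{document}
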